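# Together We Can Hedge: When Strategies Force Know-How

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao axiomatized distributed knowledge, coalition strategies, and coalition know-how in epistemic transition systems. We ask how much know-how is forced by strategies alone, once the states and the agents' information are fixed. The answer is a principle that does not appear in their logic: a coalition can split into groups that bet on different states. For finitely many agents and possibly nondeterministic mechanisms, this hedging principle and the familiar closure conditions characterize the combinations of strategies and know-how that can occur on a given set of states. When names for states are added to the language, hedging yields a finite complete axiomatization. For deterministic mechanisms we also give an exact criterion and a complete axiomatization in that language, and we prove that no finite axiomatization exists. Both logics have the finite model property and, for a fixed nonempty set of agents, are EXPTIME-complete.

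## 1 Introduction

A thief is about to leave a museum by one of its two doors. Two guards, $a$ and $b$, do not know which door he has chosen. Each guard can watch one door, and one guard at the right door is enough to catch him. Let $p$ say that he is caught. In the notation of Naumov and Tao [13], guard $a$ has a strategy to catch him, $S_ap$, and she knows this, $K_aS_ap$, but she does not know how, $\neg H_ap$. The same is true of $b$. The guards have identical information, so pooling it teaches them nothing. Together they nevertheless know how to catch the thief, $H_{a,b}p$, because they can watch different doors.

In this article we ask when strategies force know-how in this way. More generally, we ask which combinations of strategies and know-how can occur on a given set of states.

### 1.1 Hedging

The conclusion about the guards does not depend on the details of the story. Suppose that a coalition considers only states $u$ and $v$ possible, that its member $a$ can force $p$ in $u$, and that another member $b$ can force $p$ in $v$. A strategy succeeds whatever the other agents do. So $a$ can act as if the state were $u$ while $b$ acts as if it were $v$, and $p$ is guaranteed. We say that $a$ *bets* on $u$, that $b$ bets on $v$, and that the coalition *hedges*.

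In general, a bet can be placed by a group of agents. No bet is needed on a state where the goal is unavoidable. A further group can meanwhile follow a know-how strategy of its own.

### 1.2 Names for States

The complete system of [13] has just one axiom that derives know-how from strategies, Epistemic Determinicity:
$$H_C(\varphi\to\psi)\to(K_CS_\varnothing\varphi\to H_C\psi).$$
This is hedging with no bets. The other cases are absent because the language cannot count states. If the museum has three doors, each guard still knows that she has a strategy, but the two no longer know how to catch the thief. The completeness proof in [13] similarly makes more copies of a state than the coalition has members.

The omission matters as soon as one assumes something about the agents' information. For instance, add to the system of [13] the perfect information axioms $\varphi\to K_a\varphi$. One would expect $S_ap\to H_ap$ to become provable, but it does not (Lemma 6).

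To state hedging as an axiom we use *nominals*, which are variables true in exactly one state.

### 1.3 Deterministic Transitions

Suppose that an agent hesitates between two states, and that in each of them she can force any one of three outcomes. If transitions are deterministic, then each of her votes leads to at most two outcomes. Hence there is an outcome that she knows how to avoid. This does not follow from hedging, and it can fail if transitions are nondeterministic. The two kinds of systems therefore need separate answers.

### 1.4 Universal Principles

Our main principle is
$$H_{D_0}(\varphi\to\psi)\wedge K_C\Big(S_\varnothing\varphi\vee\bigvee_{l=1}^k(i_l\wedge S_{D_l}\varphi)\Big)\to H_C\psi,\tag{1}$$
where $i_1,\dots,i_k$ are nominals and $D_0,\dots,D_k$ are pairwise disjoint subsets of $C$. For any finite nonempty set of agents we prove the following.

- **Representation.** If nondeterminism is allowed, hedging and the familiar closure conditions characterize the realizable combinations of strategies and know-how on any set of states (Theorem 2). In particular, strategies force know-how exactly when the coalition can hedge (Corollary 1). Theorem 1 gives an exact criterion for deterministic mechanisms as well.
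- **Completeness.** The system of [13], principle (1), and three axioms about names form a complete logic of all epistemic transition systems. A maximality axiom and an infinite family of selection axioms make it complete for deterministic systems (Theorem 4).
- **Complexity.** Both logics have the finite model property and are EXPTIME-complete when the set of agents is fixed (Theorems 4 and 5).
- **The cost of determinism.** The logic of deterministic systems with nominals has no finite axiomatization, even for one agent (Theorem 6).

### 1.5 Literature Review

Pauly [15] characterized the effectivity functions of strategic games, and Goranko, Jamroga, and Turrini [9] corrected the characterization for infinite sets of outcomes. Goranko and Jamroga [8] extended representation results to games with many steps. Chen, Ju, and Ågotnes [3, 4] recently proved representation theorems for game frames that need not be serial, independent, or deterministic. Under perfect information, one-step powers can be realized state by state. Know-how prevents this, because the same votes must work in many states. We know of no earlier representation theorem for strategies and distributed know-how together.

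Ågotnes and Alechina [1] studied completeness and complexity for coalition logic with knowledge. Naumov and Tao [13] added know-how, and theirs is the closest work to ours. They later treated perfect recall [14], and Liu and Wang [12] axiomatized a multi-step notion of distributed know-how. None of these languages has nominals. Our Existence and Uniqueness axioms are standard for modal logic with names [7], and Hansen [10] combined nominals with distributed knowledge.

Several of our tools are borrowed. Votes that name a goal, and sums of votes that select an outcome, go back to Pauly [15]. Votes that also guess a state, and the use of copies to defeat such guesses, come from [13]. First treating coalition relations as primitive and then turning them into intersections is a standard method [5]; we carry it out with additive secret sharing. Type elimination is due to Pratt [16].

### 1.6 Outline

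Section 2 defines the language and its semantics. Section 3 proves the representation results. Section 4 lists the axioms, and Section 5 gives sample derivations. Sections 6 and 7 prove soundness and completeness. Section 8 treats complexity and finite axiomatizability, and Section 9 concludes.

## 2 Syntax and Semantics

Fix a finite set $\mathcal A$ of $n\ge1$ agents. Its subsets are *coalitions*. Fix also countably infinite sets of propositional variables and of nominals. Apart from the nominals, the semantics below is that of [13].

**Definition 1.** A *frame* is a nonempty set $W$ with an equivalence relation $\sim_a$ for each agent $a$. We write $w\sim_Cu$ if $w\sim_au$ for all $a\in C$, and $[w]_C$ for the $\sim_C$-class of $w$. In particular, $[w]_\varnothing=W$.

**Definition 2.** A *mechanism* on $W$ consists of a nonempty set $V$ of votes and a relation $M\subseteq W\times V^{\mathcal A}\times W$ such that each pair $(w,\mathbf s)$ has at least one successor $u$ with $(w,\mathbf s,u)\in M$. It is *deterministic* if the successor is always unique.

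Elements of $V^C$ are *profiles* of $C$, and profiles of $\mathcal A$ are *complete*. We write $w\to_{\mathbf s}u$ if $(w,\mathbf s',u)\in M$ for some complete extension $\mathbf s'$ of $\mathbf s$.

**Definition 3.** A *power* is a triple $(C,U,X)$, where $C$ is a coalition and $U,X\subseteq W$. We call $U$ its *domain* and $X$ its *target*. A mechanism *grants* the power if there is $\mathbf s\in V^C$ such that $u\in U$ and $u\to_{\mathbf s}u'$ imply $u'\in X$.

An *epistemic transition system*, or simply a *system*, is a frame with a mechanism and a valuation $\pi$. The valuation maps variables to subsets of $W$ and nominals to singletons. Formulae are given by
$$\varphi:=p\mid i\mid\neg\varphi\mid\varphi\to\varphi\mid K_C\varphi\mid S_C\varphi\mid H_C\varphi .$$

**Definition 4.** Variables and nominals are interpreted by $\pi$, and Boolean connectives as usual. Writing $\|\varphi\|=\{w\mid w\Vdash\varphi\}$, let

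1. $w\Vdash K_C\varphi$ if $[w]_C\subseteq\|\varphi\|$,
2. $w\Vdash S_C\varphi$ if the mechanism grants $(C,\{w\},\|\varphi\|)$,
3. $w\Vdash H_C\varphi$ if the mechanism grants $(C,[w]_C,\|\varphi\|)$.

We abbreviate $\neg K_C\neg\varphi$ by $\hat K_C\varphi$, $\neg S_\varnothing\neg\varphi$ by $\Diamond\varphi$, and $K_\varnothing(i\to\varphi)$ by $@_i\varphi$. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

## 3 Representation

### 3.1 Hedges

Let $P$ and $N$ be sets of powers on $W$. A mechanism *realizes* $(P,N)$ if it grants every power in $P$ and no power in $N$.

**Definition 5.** A *hedge for $C$* is a set $\sigma\subseteq P$ whose members have pairwise disjoint nonempty coalitions contained in $C$. For $u\in W$, let
$$O_\sigma(u)=\bigcap\{X\mid (D,U,X)\in P,\ u\in U,\text{ and either }D=\varnothing\text{ or }(D,U,X)\in\sigma\},$$
where an empty intersection is $W$. A *selection* for $\sigma$ is a function $f:W\to W$ such that $f(u)\in O_\sigma(u)$ for all $u$, and $f[U]\not\subseteq X$ for all $(\mathcal A,U,X)\in N$.

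Every hedge is a hedge for $\mathcal A$ and has at most $n$ members.

**Theorem 1.**

(a) *Some mechanism realizes $(P,N)$ if and only if*

- *all sets $O_\sigma(u)$ are nonempty, and*
- *for each $(C,U,X)\in N$ and each hedge $\sigma$ for $C$, there is $u\in U$ with $O_\sigma(u)\not\subseteq X$.*

(b) *Some deterministic mechanism realizes $(P,N)$ if and only if*

- *every hedge has a selection, and*
- *for each $(C,U,X)\in N$, each hedge for $C$ has a selection $f$ with $f[U]\not\subseteq X$.*

*In both cases, if $W$ is finite, then $V$ can be chosen finite.*

*Proof.* $(\Rightarrow)$ Let $\sigma$ be a hedge for $C$. Choose a witnessing profile for each member of $\sigma$. Their coalitions are disjoint, so they extend to a single $\mathbf s\in V^C$. Then $u\to_{\mathbf s}u'$ implies $u'\in O_\sigma(u)$. Successors always exist, and $\mathbf s$ witnesses no power in $N$. This gives both conditions in (a).

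If the mechanism is deterministic, then each complete extension of $\mathbf s$ defines a successor function $f$. This function is a selection, because the extension witnesses no power $(\mathcal A,U,X)\in N$. If $(C,U,X)\in N$, then $f[U]\not\subseteq X$ for at least one extension. This gives (b).

$(\Leftarrow)$ For (a), let $V=P\cup\{*\}$. Given a complete profile $\mathbf s$, let $\sigma(\mathbf s)$ consist of those powers in $P$ whose coalition is nonempty and votes for that power unanimously. Each agent casts one vote, so $\sigma(\mathbf s)$ is a hedge. Let the successors of $(u,\mathbf s)$ be the elements of the nonempty set $O_{\sigma(\mathbf s)}(u)$.

Each power in $P$ is granted, since its coalition can vote for it. Now let $(C,U,X)\in N$ and take any profile of $C$. If all other agents vote $*$, the resulting hedge is a hedge for $C$. By assumption, some state in $U$ then has a successor outside $X$. Thus the power is not granted.

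For (b), take an abelian group $G$ with $|G|\ge|W^W|$, finite if $W$ is finite. For each hedge $\sigma$, fix a surjection $e_\sigma$ from $G$ onto the selections for $\sigma$. Let $V=(P\cup\{*\})\times G$. The first components of a complete profile determine a hedge $\sigma$ as above. If the second components sum to $g$, let the successor of $u$ be $e_\sigma(g)(u)$.

Powers in $P$ are granted as before. No power $(\mathcal A,U,X)\in N$ is granted, by the definition of a selection. Let $(C,U,X)\in N$ with $C\ne\mathcal A$, and take any profile of $C$. The other agents can use $*$ as their first component and give the sum any value. They can therefore produce a selection $f$ with $f[U]\not\subseteq X$. ∎

### 3.2 Tables

**Definition 6.** A *table* on a frame assigns families $E_w(C)$ and $F_w(C)$ of subsets of $W$ to each state $w$ and coalition $C$. In the table *of a mechanism*, $X\in E_w(C)$ iff $(C,\{w\},X)$ is granted, and $X\in F_w(C)$ iff $(C,[w]_C,X)$ is granted.

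Thus $E$ records strategies and $F$ records know-how.

**Theorem 2.** *A table on a frame is the table of a (possibly nondeterministic) mechanism if and only if the following hold for all states and coalitions.*

- **(E1)** *$E_w(C)$ and $F_w(C)$ are closed under supersets, $W\in F_w(C)$, and $\varnothing\notin E_w(C)$.*
- **(E2)** *$E_w(\varnothing)$ has a least element $R_w$.*
- **(E3)** *If $C\cap D=\varnothing$, $X\in E_w(C)$, and $Y\in E_w(D)$, then $X\cap Y\in E_w(C\cup D)$. The same holds for $F$.*
- **(E4)** *$F_w(C)\subseteq E_w(C)$, and $F_w(C)=F_u(C)$ whenever $w\sim_Cu$.*
- **(E5)** *Let $k\ge0$, let $D_0,\dots,D_k\subseteq C$ be pairwise disjoint, and let $u_1,\dots,u_k\in[w]_C$. Suppose that $X_0\in F_w(D_0)$, that $Y\in E_{u_l}(D_l)$ for $1\le l\le k$, and that $R_u\subseteq Y$ for every other $u\in[w]_C$. Then $X_0\cap Y\in F_w(C)$.*

*Proof.* $(\Rightarrow)$ Conditions (E1)–(E4) follow directly from the definitions, with $R_w$ the set of all successors of $w$. For (E5), let $D_0$ use its profile for $X_0$, and let each $D_l$ use its profile for $Y$ at $u_l$. From any $u\in[w]_C\subseteq[w]_{D_0}$, the outcome is in $X_0$. It is also in $Y$, either because $u$ is some $u_l$ or because $R_u\subseteq Y$.

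$(\Leftarrow)$ Let $P$ consist of the *local* powers $(D,\{u\},X)$ with $X\in E_u(D)$ and the *uniform* powers $(D,[u]_D,X)$ with $X\in F_u(D)$. If a power is of both kinds, assign it to one of them. Let $N$ consist of the powers $(D,\{u\},X)$ with $X\notin E_u(D)$ and $(D,[u]_D,X)$ with $X\notin F_u(D)$. We check the conditions of Theorem 1(a).

Let $\sigma$ be a hedge for $C$. By (E4), if $(D,U,X)\in P$ and $u\in U$, then $X\in E_u(D)$. Hence the powers of the empty coalition contribute exactly $R_u$ to $O_\sigma(u)$. Applying (E3), with target $W$ for the unused members of $C$, gives $O_\sigma(u)\in E_u(C)$. By (E1), this set is nonempty and is contained in no $X\notin E_u(C)$.

It remains to show that if $O_\sigma(u)\subseteq X$ for all $u\in[w]_C$, then $X\in F_w(C)$. The coalition of a uniform member of $\sigma$ is a subset of $C$, so its domain either contains $[w]_C$ or is disjoint from it. Among the uniform members whose domain contains $[w]_C$, let $D_0$ be the union of the coalitions and $X_0$ the intersection of the targets. Then $X_0\in F_w(D_0)$ by (E1), (E3), and (E4).

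Let $u_1,\dots,u_k$ be the distinct states of $[w]_C$ that carry local members of $\sigma$. Let $D_l$ be the union of the coalitions of the local members at $u_l$. For $u\in[w]_C$ we have $O_\sigma(u)=X_0\cap Y_u$, where $Y_{u_l}\in E_{u_l}(D_l)$ and $Y_u=R_u$ for all other $u$. Each $Y_u$ is contained in $Y=X\cup(W\setminus X_0)$. Thus $X_0\cap Y\in F_w(C)$ by (E1) and (E5). Since $X_0\cap Y\subseteq X$, we get $X\in F_w(C)$. ∎

We can now answer the opening question.

**Corollary 1.** *Fix a frame and the strategies $E$ of a mechanism on it. Consider all mechanisms on this frame, deterministic or not, that have the same $E$.*

(a) *$X\in F_w(C)$ in all of them iff there are pairwise disjoint $D_1,\dots,D_k\subseteq C$ and states $u_1,\dots,u_k\in[w]_C$ such that $X\in E_{u_l}(D_l)$ for each $l$, and $R_u\subseteq X$ for every other $u\in[w]_C$.*

(b) *$X\in F_w(C)$ in at least one of them iff $X\in E_u(C)$ for all $u\in[w]_C$.*

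*Proof.* (a) Sufficiency is (E5) with $D_0=\varnothing$ and $X_0=W$. Conversely, suppose that there are no such coalitions and states. In the proof above, keep only the members of $P$ and $N$ that come from $E$, and add $(C,[w]_C,X)$ to $N$. A hedge for $C$ with $O_\sigma(u)\subseteq X$ throughout $[w]_C$ would supply such coalitions and states. Hence Theorem 1(a) gives a mechanism with the same $E$ in which $X\notin F_w(C)$.

(b) Necessity follows from (E4). For sufficiency, put $F_w(C)=\bigcap_{u\in[w]_C}E_u(C)$ for all $w$ and $C$. Conditions (E1)–(E4) are immediate. Under the assumptions of (E5), each $u\in[w]_C$ has $X_0\in E_u(D_0)$ and $Y\in E_u(C\setminus D_0)$, so $X_0\cap Y\in E_u(C)$. Now apply Theorem 2. ∎

### 3.3 Copies of States

The following tables separate the cases of (E5).

**Definition 7.** For $k\ge1$, table $B_k$ has states $W=\{1,\dots,k\}\times\{0,1\}$. Each agent observes exactly the second coordinate. Fix a state $w_0$. Let $E_w(\varnothing)=F_w(C)=\{W\}$ for all $C$, and let $E_w(C)=\{X\mid w_0\in X\}$ for nonempty $C$.

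Table $B_k$ satisfies (E1)–(E4). It satisfies (E5) with fewer than $k$ bets, because some state of the class carries no bet, which forces $Y=W$. If $k\le n$, it violates (E5) with $k$ bets: distinct agents can bet on the $k$ states of a class, with $Y=\{w_0\}$.

The *$m$-fold copy* of a frame has states $W\times\{1,\dots,m\}$, with indistinguishability determined by the first coordinate. Write $X^*=X\times\{1,\dots,m\}$. A mechanism on the copy *lifts* a table if, at each copy of $w$, coalition $C$ has a strategy for $X^*$ iff $X\in E_w(C)$, and knows how to reach $X^*$ iff $X\in F_w(C)$.

**Corollary 2.** *Every table that satisfies (E1)–(E4) and the case $k=0$ of (E5) lifts to the $(n+1)$-fold copy. The number $n+1$ cannot be lowered.*

*Proof.* Repeat the proof of Theorem 2 on the copy, using only targets of the form $X^*$. A hedge has at most $n$ members, so each $u\in[w]_C$ has a copy that carries no local member. At that copy, $O_\sigma$ equals $(X_0\cap R_u)^*$. Hence $R_u\subseteq Y$ for all $u\in[w]_C$, and the case $k=0$ of (E5) suffices.

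In the $m$-fold copy of $B_1$, each $\sim_{\mathcal A}$-class has $m$ states. If $m\le n$, distinct agents can bet on them. In a lift, $\mathcal A$ would then know how to reach $\{w_0\}^*$, although $\{w_0\}\notin F_w(\mathcal A)$. ∎

## 4 Axioms

System $\mathsf L$ contains all propositional tautologies and the following axioms, of which the first ten are from [13].

1. Truth: $K_C\varphi\to\varphi$.
2. Negative Introspection: $\neg K_C\varphi\to K_C\neg K_C\varphi$.
3. Distributivity: $K_C(\varphi\to\psi)\to(K_C\varphi\to K_C\psi)$.
4. Monotonicity: $K_C\varphi\to K_D\varphi$, for $C\subseteq D$.
5. Cooperation: $S_C(\varphi\to\psi)\to(S_D\varphi\to S_{C\cup D}\psi)$, for disjoint $C,D$.
6. Strategic Negative Introspection: $\neg H_C\varphi\to K_C\neg H_C\varphi$.
7. Epistemic Cooperation: $H_C(\varphi\to\psi)\to(H_D\varphi\to H_{C\cup D}\psi)$, for disjoint $C,D$.
8. Strategic Truth: $H_C\varphi\to S_C\varphi$.
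9. Empty Coalition: $K_\varnothing\varphi\to H_\varnothing\varphi$.
10. Nontermination: $\neg S_C\bot$.
11. Existence: $\hat K_\varnothing i$.
12. Uniqueness: $i\wedge\varphi\to @_i\varphi$.
13. Landmark: $\hat K_ai\wedge K_{C\cup\{a\}}\varphi\to K_C(\hat K_ai\to\varphi)$.
14. Hedging: formula (1), for $0\le k\le n$ and pairwise disjoint $D_0,\dots,D_k\subseteq C$.

The rules are those of [13]: Modus Ponens, Necessitation (from $\varphi$ infer $K_C\varphi$), and Strategic Necessitation (from $\varphi$ infer $H_C\varphi$). Epistemic Determinicity is Hedging with $k=0$ and $D_0=C$.

The axioms for deterministic systems need some notation. Take any $k\ge0$, nominals $i_1,\dots,i_k$, pairwise disjoint and possibly empty $D_0,\dots,D_k\subseteq C$, formulae $\chi_0,\dots,\chi_k$, and a finite set $\Gamma$ of formulae. Let $\tau=(\tau_1,\dots,\tau_k)$ range over tuples of subsets of $\Gamma$. Put
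$$\begin{aligned}
\beta&=H_{D_0}\chi_0\wedge\bigwedge_{l=1}^k(\hat K_Ci_l\wedge @_{i_l}S_{D_l}\chi_l),\\
\bar\tau_l&=\bigwedge_{\gamma\in\tau_l}\gamma\wedge\bigwedge_{\gamma\in\Gamma\setminus\tau_l}\neg\gamma,\\
[\tau]\gamma&=S_\varnothing(\chi_0\to\gamma)\vee\bigvee\{i_l\mid\gamma\in\tau_l\},\\
\omega_\tau&=\bigwedge_{l=1}^k@_{i_l}\Diamond(\chi_0\wedge\chi_l\wedge\bar\tau_l)\wedge\bigwedge_{\gamma\in\Gamma}K_C(K_{\mathcal A}[\tau]\gamma\to H_{\mathcal A}\gamma).
\end{aligned}$$
Informally, $\beta$ describes a hedge, and $\tau$ describes one outcome for each named state. Formula $[\tau]\gamma$ says that these data guarantee $\gamma$ after the transition. Formula $\omega_\tau$ says that the outcomes are possible and give $\mathcal A$ no know-how that it lacks.

System $\mathsf L^{\det}$ extends $\mathsf L$ by:

15. Maximality: $\Diamond\varphi\to S_{\mathcal A}\varphi$.
16. Selection: for all data as above and all $\psi\in\Gamma$,
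$$\beta\wedge\neg H_C\psi\to\bigvee_\tau(\omega_\tau\wedge\neg K_C[\tau]\psi),\qquad
\beta\wedge\neg S_C\psi\to\bigvee_\tau(\omega_\tau\wedge\neg[\tau]\psi).$$

Maximality is Pauly's axiom [15]. Unlike Hedging, Selection places no bound on $k$.

## 5 Derivation Examples

All derivations in this section are in $\mathsf L$. The first lemma collects routine facts, versions of which appear in [13].

**Lemma 1.** *Let $\Box$ be $S$ or $H$.*

(a) *If $\vdash\varphi$, then $\vdash\Box_C\varphi$.*

(b) *If $\vdash\varphi\to\psi$ and $C\subseteq D$, then $\vdash\Box_C\varphi\to\Box_D\psi$.*

(c) *If $C\cap D=\varnothing$, then $\vdash\Box_C\varphi\wedge\Box_D\psi\to\Box_{C\cup D}(\varphi\wedge\psi)$.*

*Proof.* Part (a) follows from Strategic Necessitation and Strategic Truth. For (b), apply the appropriate cooperation axiom to the theorem $\Box_{D\setminus C}(\varphi\to\psi)$. For (c), part (b) gives $\vdash\Box_C\varphi\to\Box_C(\psi\to\varphi\wedge\psi)$, and cooperation applies again. ∎

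The next lemma is the reasoning of the guards.

**Lemma 2.** *If $a_1,\dots,a_k$ are distinct members of $C$, then*
$$\vdash K_C(i_1\vee\dots\vee i_k)\wedge\bigwedge_lK_CS_{a_l}\varphi\to H_C\varphi.$$

*Proof.* By Necessitation and Distributivity, the antecedent implies $K_C(S_\varnothing\varphi\vee\bigvee_l(i_l\wedge S_{a_l}\varphi))$. Also $\vdash H_\varnothing(\varphi\to\varphi)$. Apply Hedging with $D_0=\varnothing$ and $D_l=\{a_l\}$. ∎

If the class of an agent contains a named state, her information can be expressed by a formula.

**Lemma 3.** *If $a\in C$, then $\vdash\hat K_ai\to\big(K_C\varphi\leftrightarrow K_{C\setminus\{a\}}(\hat K_ai\to\varphi)\big)$.*

*Proof.* The left-to-right direction is Landmark. For the converse, $K_{C\setminus\{a\}}(\hat K_ai\to\varphi)$ implies $K_C(\hat K_ai\to\varphi)$ by Monotonicity. Also $\hat K_ai$ implies $K_C\hat K_ai$ by Negative Introspection and Monotonicity. Distributivity gives $K_C\varphi$. ∎

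## 6 Soundness

The soundness of axioms 1–10 and of the rules is as in [13], and is unaffected by nominals.

**Lemma 4.** *Axioms 11–14 hold in every system.*

*Proof.* Existence and Uniqueness hold because a nominal denotes one state. For Landmark, let $w\Vdash\hat K_ai\wedge K_{C\cup\{a\}}\varphi$, $w\sim_Cu$, and $u\Vdash\hat K_ai$. Both $w$ and $u$ are $\sim_a$-related to the state named $i$. Hence $w\sim_{C\cup\{a\}}u$, and $u\Vdash\varphi$.

For Hedging, suppose that the antecedent holds at $w$. Keep those indices $l$ for which $i_l$ names a state $u_l\in[w]_C$ satisfying $S_{D_l}\varphi$. Every other state of $[w]_C$ satisfies $S_\varnothing\varphi$. Apply (E5) with $X_0=\|\varphi\to\psi\|$ and $Y=\|\varphi\|$. ∎

**Lemma 5.** *Axioms 15 and 16 hold in every deterministic system.*

*Proof.* For Maximality, a complete profile that can lead to $\varphi$ has no other outcome.

For Selection, let $w\Vdash\beta$, and let $u_l\in[w]_C$ be the state named $i_l$. Form a profile of $C$ in which $D_0$ uses a witness for $H_{D_0}\chi_0$ at $w$, and each $D_l$ uses a witness for $S_{D_l}\chi_l$ at $u_l$. If $w\nVdash H_C\psi$, then this profile has a complete extension $\mathbf s$, with successor function $f$, such that $f(u)\nVdash\psi$ for some $u\in[w]_C$. If $w\nVdash S_C\psi$, we can choose $u=w$.

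Let $\tau_l=\{\gamma\in\Gamma\mid f(u_l)\Vdash\gamma\}$. Then $f(u_l)\Vdash\chi_0\wedge\chi_l\wedge\bar\tau_l$. Every $x\in[w]_C$ has $f(x)\Vdash\chi_0$, so
$$x\Vdash[\tau]\gamma\quad\text{implies}\quad f(x)\Vdash\gamma .$$
In particular, $u\nVdash[\tau]\psi$. Moreover, if $x\in[w]_C$ satisfies $K_{\mathcal A}[\tau]\gamma$, then $\mathbf s$ witnesses $H_{\mathcal A}\gamma$ at $x$, since $[x]_{\mathcal A}\subseteq[w]_C$. Thus $w\Vdash\omega_\tau$. ∎

**Theorem 3.** *Theorems of $\mathsf L$ hold in all systems. Theorems of $\mathsf L^{\det}$ hold in all deterministic systems.* ∎

Each additional bet, up to $n$, makes Hedging strictly stronger.

**Lemma 6.** *For $1\le k\le n$, Hedging with $k$ bets is not derivable from axioms 1–13 and Hedging with fewer bets. Also, $S_ap\to H_ap$ is not derivable in the system of [13] extended by the axioms $\varphi\to K_b\varphi$ for all agents $b$.*

*Proof.* Evaluate formulae in table $B_k$, reading $S_C\varphi$ as $\|\varphi\|\in E_w(C)$ and $H_C\varphi$ as $\|\varphi\|\in F_w(C)$. Axioms that mention only $K$ hold on every frame. Conditions (E1)–(E4) validate axioms 5–10 and Strategic Necessitation. Hedging with fewer than $k$ bets follows from the corresponding cases of (E5), as in Lemma 4.

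However, the formula of Lemma 2, which was derived with $k$ bets, fails when $C=\mathcal A$, the nominals name a class, and $\varphi$ is a variable true only at $w_0$. Finally, $B_1$ validates $\varphi\to K_b\varphi$ and refutes $S_ap\to H_ap$. ∎

## 7 Completeness

Call a system *finite* if it has finitely many states and votes.

**Theorem 4.** *A formula that holds in all finite systems is provable in $\mathsf L$. A formula that holds in all finite deterministic systems is provable in $\mathsf L^{\det}$.*

We prove the two statements together. From maximal consistent sets we extract a finite collection of types. We turn this collection into a frame, and Theorem 1 then supplies the mechanism. Bets on unnamed states are defeated by copying those states. Named states cannot be copied, and the new axioms account for the bets on them.

### 7.1 Consistent Sets of Formulae

Work in either $\mathsf L$ or $\mathsf L^{\det}$. For maximal consistent sets $Y$ and $Z$, write $Y\equiv_CZ$ if $\{\varphi\mid K_C\varphi\in Y\}\subseteq Z$. Fix a maximal consistent set $Y_0$, and let $\Omega=\{Y\mid Y_0\equiv_\varnothing Y\}$.

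**Lemma 7.** *Let $Y\in\Omega$.*

(a) *$K_C\varphi\in Y$ iff $\varphi\in Z$ for all $Z\in\Omega$ with $Y\equiv_CZ$. Sets related by $\equiv_C$ contain the same formulae $K_D\varphi$ with $D\subseteq C$. Any two members of $\Omega$ are related by $\equiv_\varnothing$.*

(b) *Each nominal $i$ belongs to exactly one set $Y_i\in\Omega$, and $@_i\varphi\in Y$ iff $\varphi\in Y_i$.*

*Proof.* Part (a) is the usual canonical model argument for the S5 modalities $K_C$; see [2]. Monotonicity ensures that $\equiv_C$ is contained in $\equiv_D$ when $D\subseteq C$. In particular, the witnesses lie in $\Omega$.

By Existence and (a), some $Y_i\in\Omega$ contains $i$. If $\varphi\in Y_i$, then $@_i\varphi\in Y_i$ by Uniqueness. So every member of $\Omega$ that contains $i$ includes $Y_i$, and equals it by maximality. The last assertion now follows from (a). ∎

The next lemma adapts the successor construction for $S$ in [13].

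**Lemma 8.** *Let $Y\in\Omega$, $S_C\psi\notin Y$, and $S_{D_1}\chi_1,\dots,S_{D_k}\chi_k\in Y$, where $k\ge0$ and $D_1,\dots,D_k\subseteq C$ are pairwise disjoint. Then some $Z\in\Omega$ contains $\neg\psi$, all $\chi_l$, and all $\chi$ with $S_\varnothing\chi\in Y$.*

*Proof.* Suppose that these formulae are inconsistent. Then $\vdash\theta\to\psi$ for a finite conjunction $\theta$ of those other than $\neg\psi$. Lemma 1 gives $S_C\theta\in Y$ and then $S_C\psi\in Y$, a contradiction. So they have a maximal consistent extension $Z$. By Empty Coalition and Strategic Truth, $K_\varnothing\varphi\in Y$ implies $S_\varnothing\varphi\in Y$. Hence $Y\equiv_\varnothing Z$, and $Z\in\Omega$. ∎

### 7.2 Quasimodels

Fix a formula $\varphi_0$, and let $I$ be the set of its nominals. Let $\Sigma$ be the least set that contains $\varphi_0$, $S_{\mathcal A}\bot$, and $K_C\neg i$ for all $C$ and all $i\in I$, is closed under subformulae, and satisfies:

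- if $H_C\psi\in\Sigma$, then $K_CH_C\psi,\ S_C\psi\in\Sigma$;
- if $S_{\mathcal A}\psi\in\Sigma$, then $S_\varnothing\neg\psi\in\Sigma$;
- if $K_C\psi\in\Sigma$, $a\in C$, and $i\in I$, then $K_{C\setminus\{a\}}(\hat K_ai\to\psi)\in\Sigma$.

The last rule shrinks the coalition, and all proper modal subformulae of the formula it adds are already present. So it can be iterated at most $n$ times. For fixed $n$, the size of $\Sigma$ is therefore polynomial in the length of $\varphi_0$.

**Definition 8.** A *type* is a set $t\subseteq\Sigma$ such that, for formulae in $\Sigma$:

- **(T1)** membership in $t$ respects the truth tables of $\neg$ and $\to$;
- **(T2)** $K_C\psi\in t$ implies $\psi\in t$;
- **(T3)** $H_C\psi\in t$ iff $K_CH_C\psi\in t$; $H_C\psi\in t$ implies $S_C\psi\in t$; and $S_{\mathcal A}\bot\notin t$;
- **(T4)** if $i\in I$, $a\in C$, and $K_a\neg i\notin t$, then $K_C\psi\in t$ iff $K_{C\setminus\{a\}}(\hat K_ai\to\psi)\in t$.

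A type is *named* if it contains a nominal. Write $t\approx_Ct'$ if $t$ and $t'$ contain the same formulae $K_D\psi$ with $D\subseteq C$. By (T3), they then also contain the same formulae $H_D\psi$ with $D\subseteq C$.

Let $T$ be a set of types in which each $i\in I$ belongs to exactly one type $t_i$. The next definition gives the counterparts of hedges and selections for types.

**Definition 9.** A *plan for $C$ at $t$* is a set $\rho$ of entries with pairwise disjoint nonempty coalitions $D\subseteq C$. Each entry is either

- a pair $(D,\chi)$ with $H_D\chi\in t$, or
- a triple $(D,\chi,i)$ with $i\in I$, $t_i\approx_Ct$, and $S_D\chi\in t_i$.

Let $\mathrm{Out}_\rho(t')$ be the set of types in $T$ that contain $\chi$ whenever $S_\varnothing\chi\in t'$, or $(D,\chi)\in\rho$, or $(D,\chi,i)\in\rho$ and $i\in t'$.

A *choice for $\rho$ at $t'$* assigns a set $r(t'')\subseteq\mathrm{Out}_\rho(t'')$ to each $t''\in T$ with $t''\approx_{\mathcal A}t'$, so that

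- $r(t'')$ is a singleton if $t''$ is named, and equals $\mathrm{Out}_\rho(t'')$ otherwise;
- for each $H_{\mathcal A}\gamma\in\Sigma\setminus t'$, some type in one of the sets $r(t'')$ omits $\gamma$.

**Definition 10.** A nonempty set $T$ of types is a *quasimodel* if the following hold for all $t\in T$, with all witnesses taken from $T$.

- **(Q1)** All types in $T$ are $\approx_\varnothing$-related, and each $i\in I$ belongs to exactly one of them.
- **(Q2)** If $K_C\psi\in\Sigma\setminus t$, then some $t'\approx_Ct$ omits $\psi$.
- **(Q3)** If $S_C\psi\in\Sigma\setminus t$ and $S_{D_1}\chi_1,\dots,S_{D_k}\chi_k\in t$, where $k\ge0$ and the $D_l\subseteq C$ are nonempty and pairwise disjoint, then some type omits $\psi$ and contains all $\chi_l$ and all $\chi$ with $S_\varnothing\chi\in t$.
- **(Q4)** If $H_C\psi\in\Sigma\setminus t$ and $\rho$ is a plan for $C$ at $t$, then there is $t'\approx_Ct$ such that some type in $\mathrm{Out}_\rho(t')$ omits $\psi$.

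It is *deterministic* if, in addition, the following hold for all $t\in T$ and all plans $\rho$ for $C$ at $t$.

- **(Q5)** If $S_{\mathcal A}\psi\in\Sigma\setminus t$, then $S_\varnothing\neg\psi\in t$.
- **(Q6)** If $H_C\psi\in\Sigma\setminus t$, then there are $t'\approx_Ct$ and a choice $r$ for $\rho$ at $t'$ such that some type in $r(t')$ omits $\psi$.
- **(Q7)** If $S_C\psi\in\Sigma\setminus t$, then there is a choice $r$ for $\rho$ at $t$ such that some type in $r(t)$ omits $\psi$.

### 7.3 Canonical Quasimodel

**Lemma 9.** *The set $T=\{Y\cap\Sigma\mid Y\in\Omega\}$ is a quasimodel. If the underlying logic is $\mathsf L^{\det}$, then $T$ is deterministic.*

*Proof.* Conditions (T1)–(T3) follow from the axioms and the theorem $H_C\psi\to K_CH_C\psi$, which is derived in [13, Lemma 1]. Condition (T4) is Lemma 3. Conditions (Q1) and (Q2) follow from Lemma 7, and (Q3) from Lemma 8. For $\mathsf L^{\det}$, condition (Q5) is Maximality.

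For the remaining conditions, let $t=Y\cap\Sigma$ and let $\rho$ be a plan for $C$ at $t$. Choose nominals $i_1,\dots,i_k\in I$, one from each named type that is $\approx_C$-related to $t$. Let $D_0$ be the union of the coalitions, and $\chi_0$ the conjunction of the formulae, in the pairs of $\rho$. Define $D_l$ and $\chi_l$ in the same way from the triples $(D,\chi,i)\in\rho$ with $t_i=t_{i_l}$. The sets $D_0,\dots,D_k$ are pairwise disjoint, and
$$H_{D_0}\chi_0\in Y,\qquad S_{D_l}\chi_l\in Y_{i_l},\qquad\hat K_Ci_l\in Y.\tag{2}$$
The first two statements hold by Lemma 1. The third holds because $K_C\neg i_l\notin t_{i_l}$ by (T2), and $t_{i_l}\approx_Ct$.

*Condition (Q4).* Let $H_C\psi\in\Sigma\setminus t$, and put $\varphi=(\chi_0\to\psi)$. By (2) and Lemma 1, $H_{D_0}(\varphi\to\psi)\in Y$. Apply Hedging with those $l\ge1$ for which $D_l\neq\varnothing$; there are at most $n$ of them. Since $H_C\psi\notin Y$, Lemma 7 gives $Z\equiv_CY$ such that $S_\varnothing\varphi\notin Z$, and $i_l\in Z$ implies $S_{D_l}\varphi\notin Z$. This implication also holds when $D_l=\varnothing$.

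If $Z=Y_{i_l}$ for some $l$, apply Lemma 8 to $S_{D_l}\varphi\notin Z$ and $S_{D_l}\chi_l\in Z$. Otherwise apply it to $S_\varnothing\varphi\notin Z$ alone. The resulting set contains $\neg\varphi$, and hence $\chi_0$ and $\neg\psi$. Its type belongs to $\mathrm{Out}_\rho(Z\cap\Sigma)$ and omits $\psi$.

*Conditions (Q6) and (Q7), for $\mathsf L^{\det}$.* Use Selection with $\Gamma=\Sigma$. By (2), $\beta\in Y$. We obtain a tuple $\tau$ with $\omega_\tau\in Y$ and a set $Z\equiv_CY$ with $[\tau]\psi\notin Z$. In the case of (Q7), we take $Z=Y$. Put $t'=Z\cap\Sigma$.

Each named type that is $\approx_{\mathcal A}$-related to $t'$ is $t_{i_l}$ for exactly one $l$. For such a type, put $r(t_{i_l})=\{\tau_l\}$. Since $\Diamond(\chi_0\wedge\chi_l\wedge\bar\tau_l)\in Y_{i_l}$, Lemma 8 shows that $\tau_l\in\mathrm{Out}_\rho(t_{i_l})$. For unnamed $t''\approx_{\mathcal A}t'$, put $r(t'')=\mathrm{Out}_\rho(t'')$.

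**Claim.** *If $Z'\equiv_{\mathcal A}Z$, $\gamma\in\Sigma$, and $[\tau]\gamma\notin Z'$, then some type in $r(Z'\cap\Sigma)$ omits $\gamma$.*

*Proof of Claim.* If the type of $Z'$ is $t_{i_l}$, then $i_l\in Z'$, so $\gamma\notin\tau_l$. If it is unnamed, apply Lemma 8 to $S_\varnothing(\chi_0\to\gamma)\notin Z'$. ∎

Let $H_{\mathcal A}\gamma\in\Sigma\setminus t'$. Since $\omega_\tau\in Y$ and $Y\equiv_CZ$, we have $K_{\mathcal A}[\tau]\gamma\notin Z$. By Lemma 7 and the Claim, some type in one of the sets $r(t'')$ omits $\gamma$. Thus $r$ is a choice for $\rho$ at $t'$. The Claim with $Z'=Z$ and $\gamma=\psi$ finishes the proof. ∎

### 7.4 From a Quasimodel to a Transition System

Let $T$ now be any quasimodel. We need a frame in which pooling the information of $C$ reveals the $\approx_C$-class of the current type, and in which each named type occurs once. To this end, we split a code for each $\approx_D$-class into shares held by the members of $D$. Agents whose class contains a named state need no shares, because of (T4).

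Let $\Lambda(t)=\{a\mid K_a\neg i\notin t\text{ for some }i\in I\}$. For each nonempty $D$, fix $c_D:T\to\mathbb Z_{|T|}$ such that $c_D(t)=c_D(t')$ iff $t\approx_Dt'$.

**Definition 11.** The set $W$ consists of all triples $(t,g,m)$ such that

1. $t\in T$;
2. $g$ assigns $g(a,D)\in\mathbb Z_{|T|}$ to each pair with $a\in D\subseteq\mathcal A$ and $a\notin\Lambda(t)$;
3. $\sum_{a\in D}g(a,D)=c_D(t)$ for each nonempty $D$ disjoint from $\Lambda(t)$;
4. $m=0$ if $t$ is named, and $m\in\{0,\dots,n+|T|\}$ otherwise.

Let $(t,g,m)\sim_a(t',g',m')$ if $t\approx_at'$ and, in case $a\notin\Lambda(t)$, $g(a,D)=g'(a,D)$ for all $D\ni a$. Put $\mathrm{tp}(t,g,m)=t$.

If $t\approx_at'$, then $a\in\Lambda(t)$ iff $a\in\Lambda(t')$. So $\sim_a$ is a well-defined equivalence relation. Every type in $T$ is the type of some state. A named type has $\Lambda(t)=\mathcal A$ by (T2), so it is the type of exactly one state, which we also call *named*. Every other state is one of $n+|T|+1$ *copies* that differ only in $m$ and that no agent can distinguish.

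**Lemma 10.**

(a) *If $w\sim_Cw'$, then $\mathrm{tp}(w)\approx_C\mathrm{tp}(w')$.*

(b) *If $t'\in T$ and $\mathrm{tp}(w)\approx_Ct'$, then $[w]_C$ contains a state of type $t'$.*

*Proof.* Let $w=(t,g,m)$.

(a) Let $t'=\mathrm{tp}(w')$ and $D=C\setminus\Lambda(t)=C\setminus\Lambda(t')$. If $D$ is nonempty, the shares give $c_D(t)=c_D(t')$, so $t\approx_Dt'$. If $D$ is empty, the same holds by (Q1).

We add the remaining agents of $C$ one at a time. Suppose that $t\approx_Bt'$ and $a\in C\cap\Lambda(t)$. Since $t\approx_at'$, there is $i\in I$ such that neither type contains $K_a\neg i$. Let $K_{B'}\psi\in\Sigma$ with $a\in B'\subseteq B\cup\{a\}$. By (T4), each of the two types contains this formula iff it contains $K_{B'\setminus\{a\}}(\hat K_ai\to\psi)$. They agree on the latter formula. Hence $t\approx_{B\cup\{a\}}t'$.

(b) Again $C\setminus\Lambda(t)=C\setminus\Lambda(t')$. Let these agents keep their shares. Consider a nonempty $D$ disjoint from $\Lambda(t')$. If $D\subseteq C$, its shares already sum to $c_D(t)=c_D(t')$. Otherwise, the share of an agent in $D\setminus C$ can be chosen to make the sum correct. Different sets $D$ use different shares, so these choices do not conflict. Choose all other shares arbitrarily. ∎

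For $\psi\in\Sigma$, put $|\psi|=\{w\in W\mid\psi\in\mathrm{tp}(w)\}$. Let $P$ consist of

- the *local* powers $(D,\{w\},|\chi|)$ with $S_D\chi\in\mathrm{tp}(w)$, and
- the *uniform* powers $(D,[w]_D,|\chi|)$ with $H_D\chi\in\mathrm{tp}(w)$.

For each member of $P$, fix one such description. Define $N$ in the same way from the formulae $S_D\chi$ and $H_D\chi$ in $\Sigma\setminus\mathrm{tp}(w)$. Given a hedge $\sigma$, call a state *free* if it is named or carries no local member of $\sigma$. At most $n$ states are not free.

**Lemma 11.** *Let $\sigma$ be a hedge for $C$, and let $w\in W$.*

(a) *If $S_C\psi\in\Sigma\setminus\mathrm{tp}(w)$, then $O_\sigma(w)\not\subseteq|\psi|$. Also, $O_\sigma(w)\ne\varnothing$.*

(b) *There is a plan $\rho$ for $C$ at $\mathrm{tp}(w)$ such that, for every free $x\in[w]_C$, all states with type in $\mathrm{Out}_\rho(\mathrm{tp}(x))$ belong to $O_\sigma(x)$.*

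*Proof.* If $(D,U,|\chi|)\in P$ and $x\in U$, then $S_D\chi\in\mathrm{tp}(x)$. For a local power this is the definition. For a uniform power it follows from Lemma 10(a) and (T3). The first assertion of (a) now follows from (Q3). The second is its special case $C=\mathcal A$, $\psi=\bot$.

For (b), put $(D,\chi)$ into $\rho$ for each uniform member $(D,U,|\chi|)$ of $\sigma$ with $w\in U$. For each local member $(D,\{x\},|\chi|)$ of $\sigma$ with $x\in[w]_C$ named, put $(D,\chi,i)$ into $\rho$ for one $i\in\mathrm{tp}(x)$. By Lemma 10(a), $\rho$ is a plan.

Let $x\in[w]_C$ be free, and consider a power with target $|\chi|$ that contributes to $O_\sigma(x)$. If its coalition is empty, then $S_\varnothing\chi\in\mathrm{tp}(x)$. If it is a uniform member of $\sigma$, then its domain includes $[x]_C=[w]_C$, so it has a pair in $\rho$. If it is a local member of $\sigma$, then $x$ is named, so it has a triple in $\rho$ with a nominal from $\mathrm{tp}(x)$. In each case, every type in $\mathrm{Out}_\rho(\mathrm{tp}(x))$ contains $\chi$. ∎

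**Lemma 12.** *Some mechanism with finitely many votes realizes $(P,N)$.*

*Proof.* We apply Theorem 1(a). Lemma 11(a) gives nonemptiness and handles the local members of $N$. Let $H_C\psi\in\Sigma\setminus\mathrm{tp}(w)$, let $\sigma$ be a hedge for $C$, and take $\rho$ from Lemma 11(b). By (Q4), there is $t'\approx_C\mathrm{tp}(w)$ such that some type in $\mathrm{Out}_\rho(t')$ omits $\psi$. By Lemma 10(b), some $x\in[w]_C$ has type $t'$. Passing to a copy if necessary, we may assume that $x$ is free. Then $O_\sigma(x)\not\subseteq|\psi|$. ∎

**Lemma 13.** *If $T$ is deterministic, then some deterministic mechanism with finitely many votes realizes $(P,N)$.*

*Proof.* We apply Theorem 1(b). Let $\sigma$ be a hedge for $C$. Call a function $f$ on a class $Q=[x]_{\mathcal A}$ *good* if $f(y)\in O_\sigma(y)$ for all $y\in Q$, and $f[Q]\not\subseteq|\gamma|$ whenever $H_{\mathcal A}\gamma\in\Sigma\setminus\mathrm{tp}(x)$.

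If $S_{\mathcal A}\psi\in\Sigma\setminus\mathrm{tp}(y)$, then $O_\sigma(y)$ is disjoint from $|\psi|$ by (Q5). So good functions on all $\sim_{\mathcal A}$-classes together form a selection for $\sigma$.

**Claim.** *Let $\rho$ be the plan of Lemma 11(b) for $\sigma$, $C$, and $w$. Let $x\in[w]_C$, and let $r$ be a choice for $\rho$ at $\mathrm{tp}(x)$. Then there is a good $f$ on $[x]_{\mathcal A}$ such that, for each $t''\approx_{\mathcal A}\mathrm{tp}(x)$, every member of $r(t'')$ is the type of $f(y)$ for some $y$ of type $t''$. In addition, at any one unnamed state $y_0\in[x]_{\mathcal A}$, the value of $f$ may be prescribed arbitrarily in $O_\sigma(y_0)$.*

*Proof of Claim.* By Lemma 10(b), each such $t''$ occurs in $[x]_{\mathcal A}$. If $t''$ is named, its state is free and $r(t'')$ is a singleton. Otherwise, the class contains at least $|T|$ free states of type $t''$ other than $y_0$. In either case, we can map free states of type $t''$, other than $y_0$, to states with types in $r(t'')$ so that all these types are attained. The values lie in the required sets $O_\sigma(y)$ by Lemma 11(b). Give $y_0$ its prescribed value, and each remaining $y$ any value in the nonempty set $O_\sigma(y)$. The function is good because $r$ is a choice. ∎

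Regard $\sigma$ as a hedge for $\mathcal A$, and apply (Q7) to $S_{\mathcal A}\bot$ at any state. The Claim shows that every class has a good function. Hence $\sigma$ has a selection, and any good function on one class extends to a selection.

It remains to find, for each member of $N$ with coalition $C$, a good function that sends a state of its domain outside its target. Fix $w$, and let $\rho$ be as in the Claim.

*Case I:* $H_C\psi\in\Sigma\setminus\mathrm{tp}(w)$. Take $t'$ and $r$ from (Q6), and take $x\in[w]_C$ of type $t'$. The Claim gives a good function on $[x]_{\mathcal A}\subseteq[w]_C$ with a value outside $|\psi|$.

*Case II:* $S_C\psi\in\Sigma\setminus\mathrm{tp}(w)$. Take $r$ from (Q7), and apply the Claim with $x=w$. If $w$ is named, then it is the only state of its type, so $f(w)\notin|\psi|$. Otherwise prescribe $f(w)\in O_\sigma(w)\setminus|\psi|$, using Lemma 11(a). ∎

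Equip the frame with the mechanism of Lemma 12 or Lemma 13. Let $\pi(\alpha)=|\alpha|$ for variables and nominals $\alpha\in\Sigma$, and interpret the others arbitrarily. For $i\in I$ the set $|i|$ is a singleton, so we have a finite system.

**Lemma 14.** *$\|\psi\|=|\psi|$ for every $\psi\in\Sigma$.*

*Proof.* We use induction on $\psi$. The atomic and Boolean cases follow from the definition of $\pi$ and (T1). The case of $K_C$ follows from Lemma 10(a) and (T2) in one direction, and from (Q2) and Lemma 10(b) in the other.

Consider $S_C\chi$ or $H_C\chi$ at a state $w$. By the induction hypothesis, $\|\chi\|=|\chi|$. So the power in Definition 4 belongs to $P$ if the formula is in $\mathrm{tp}(w)$, and to $N$ otherwise. The mechanism realizes $(P,N)$. ∎

### 7.5 Completeness: the Final Step

Let $\varphi_0$ be unprovable in $\mathsf L$, or in $\mathsf L^{\det}$. Choose $Y_0$ to contain $\neg\varphi_0$. Lemma 9 gives a quasimodel, deterministic in the second case, in which some type omits $\varphi_0$. Lemmas 12–14 give a finite system, deterministic in the second case, in which $\varphi_0$ fails at any state of that type. This proves Theorem 4.

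## 8 Complexity and Finite Axiomatizability

**Theorem 5.** *For each fixed finite nonempty set of agents, satisfiability is EXPTIME-complete, both over all systems and over deterministic systems.*

*Proof.* By Theorem 3 and Section 7, $\varphi_0$ is satisfiable iff it belongs to a type of a quasimodel of the appropriate kind.

Try each of the exponentially many candidates for the named types and for the common set of formulae $K_\varnothing\psi$. Start with these named types and all unnamed types that have this common set, and check (Q1). Repeatedly delete types that violate another required condition. Reject the candidate if a named type is deleted. Accept if the process stops with a type containing $\varphi_0$ still present.

For a given type, conditions (Q2)–(Q7) remain true when unnamed types are added. Hence no type of a quasimodel that matches the candidate is ever deleted, and the procedure is correct. There are at most $2^{|\Sigma|}$ types, polynomially many plans and instances of (Q3) at each type, and at most $2^{|\Sigma||I|}$ choices for a plan at a type. So the procedure runs in exponential time.

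For the lower bound, satisfiability in modal logic K with the universal modality is EXPTIME-hard [6, 11]. Relativizing to a fresh variable and adding a sink state reduces this problem to its restriction to serial models. Translate the two modalities as $S_\varnothing$ and $K_\varnothing$. Every system gives a serial model through its successor relation. Conversely, every serial model $(W,R)$ arises in this way from a deterministic system: the votes are the functions $f:W\to W$ with $wRf(w)$ for all $w$, and the mechanism follows the vote of one fixed agent. ∎

System $\mathsf L$ has finitely many axiom schemata. The unbounded use of nominals in $\mathsf L^{\det}$ cannot be avoided. Below, a *substitution* replaces variables by formulae and nominals by nominals.

**Theorem 6.** *The formulae valid in all deterministic systems are not generated, under substitution and the three rules of Section 4, by any set of axioms with a bounded number of nominals per axiom. In particular, they have no finite axiomatization with these rules. This holds for every $n\ge1$.*

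*Proof.* Fix $k\ge2$ and an agent $a$. Let $W$ be the disjoint union of a set $W_1$ of $k$ states and a set $W_2$ of $k+1$ states. These two sets are the classes of every agent. Votes are pairs $(u,x)\in W\times W_2$. If $a$ votes $(u,x)$, then state $u$ goes to $x$, and every other state may go to any state of $W_2$. Other agents' votes are ignored. Call this frame with this mechanism $\mathcal T$. Under any valuation and at any state:

1. if $a\in C$, then $S_C\varphi$ holds iff $\varphi$ holds somewhere in $W_2$;
2. if $a\notin C$, then $S_C\varphi$ holds iff $\varphi$ holds throughout $W_2$;
3. $H_C\varphi$ holds iff $\varphi$ holds throughout $W_2$.

The third statement uses the fact that every class has at least two states.

**Claim.** *If $\delta$ has fewer than $k$ nominals and is valid in all deterministic systems, then $\delta$ holds throughout $\mathcal T$ under every valuation.*

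*Proof of Claim.* Given a valuation, choose $q\in W_1$ that is named by no nominal of $\delta$. Add to $W_1$ a copy $q'$ that satisfies the same variables as $q$ and no nominals. Both classes now have $k+1$ states. Let the new votes be the functions that map each class bijectively onto $W_2$, and let the new mechanism follow the vote of $a$. This system is deterministic, and statements 1–3 hold in it too. By induction, each subformula of $\delta$ has the same truth value in both systems at each state of $W$, and the same value at $q'$ as at $q$. Since $\delta$ holds throughout the new system, it holds throughout the old one. ∎

The formulae that hold throughout $\mathcal T$ under every valuation are closed under substitution and the three rules. So it suffices to find a formula that is valid in deterministic systems and fails in $\mathcal T$.

For $0\le l\le k$, let $\theta_l=p_l\wedge\bigwedge_{j<l}\neg p_j$. These $k+1$ formulae are mutually exclusive. Consider
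$$K_{\mathcal A}(i_1\vee\dots\vee i_k)\to\bigvee_{l=0}^kH_{\mathcal A}\neg\theta_l.\tag{3}$$
In a deterministic system, a complete profile maps a class of at most $k$ states to at most $k$ outcomes. It therefore avoids some $\theta_l$, and (3) is valid. In $\mathcal T$, let $i_1,\dots,i_k$ name the states of $W_1$, and let each $p_l$ hold only at the $l$-th state of $W_2$. By statement 3, formula (3) fails at every state of $W_1$.

Thus valid axioms with fewer than $k$ nominals each cannot derive (3). Since $k$ was arbitrary, the theorem follows. ∎

## 9 Conclusion

On a fixed frame, strategies constrain know-how from both sides. When nondeterminism is allowed, the least possible know-how is what coalitions can obtain by hedging, and the greatest is what they know they have a strategy for. Epistemic Determinicity is the case of hedging with no bets. Once states can be named, all the other cases appear and lead to a finite complete axiomatization. Determinism adds counting principles such as (3), which no finite list of axioms captures. We have considered one transition and distributed knowledge only, and we leave open which strategies force know-how for plans with several steps.

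## References

[1] T. Ågotnes and N. Alechina. Epistemic coalition logic: completeness and complexity. *AAMAS*, 1099–1106, 2012.

[2] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[3] Z. Chen, F. Ju, and T. Ågotnes. Representation theorems for actual and alpha powers over two-agent general concurrent game frames. arXiv:2603.04160, 2026.

[4] Z. Chen, F. Ju, and T. Ågotnes. Representation theorems for actual and alpha powers over general concurrent game frames without assuming independence of agents. arXiv:2607.10567, 2026.

[5] R. Fagin, J. Y. Halpern, and M. Y. Vardi. What can machines know? On the properties of knowledge in distributed systems. *Journal of the ACM*, 39(2):328–376, 1992.

[6] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences*, 18(2):194–211, 1979.

[7] G. Gargov and V. Goranko. Modal logic with names. *Journal of Philosophical Logic*, 22(6):607–636, 1993.

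[8] V. Goranko and W. Jamroga. State and path coalition effectivity models of concurrent multi-player games. *Autonomous Agents and Multi-Agent Systems*, 30(3):446–485, 2016.

[9] V. Goranko, W. Jamroga, and P. Turrini. Strategic games and truly playable effectivity functions. *Autonomous Agents and Multi-Agent Systems*, 26(2):288–314, 2013.

[10] J. U. Hansen. A hybrid public announcement logic with distributed knowledge. *Electronic Notes in Theoretical Computer Science*, 273:33–50, 2011.

[11] E. Hemaspaandra. The price of universality. *Notre Dame Journal of Formal Logic*, 37(2):174–203, 1996.

[12] B. Liu and Y. Wang. Distributed knowing how. *TARK*, EPTCS 437, 80–97, 2025.

[13] P. Naumov and J. Tao. Together we know how to achieve: an epistemic logic of know-how. *Artificial Intelligence*, 262:279–300, 2018. Lemma numbers refer to arXiv:1705.09349.

[14] P. Naumov and J. Tao. Strategic coalitions with perfect recall. *AAAI*, 2018. arXiv:1707.04298.

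[15] M. Pauly. A modal logic for coalitional power in games. *Journal of Logic and Computation*, 12(1):149–166, 2002.

[16] V. R. Pratt. Models of program logics. *FOCS*, 115–122, 1979.
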